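# Multi Stage Screening: The Entire Fair Precision-Recall Frontier in Õ(mk/ε) Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm sends applicants from $m$ demographic groups through $k$ fixed tests, and chooses how likely an applicant is to advance after passing or failing each one. Blum, Stangl and Vakilian gave an FPTAS that maximizes a linear combination of precision and recall, subject to Equal Opportunity, in time $\tilde O(mk^5/\epsilon^4)$.

We give a deterministic algorithm with running time $\tilde O(mk/\epsilon)$ and a randomized one with running time $\tilde O(m(k+\epsilon^{-3/2}))$. Both satisfy Equal Opportunity exactly, and both approximate the whole trade-off curve between precision and recall. For long pipelines, we show that computing this curve is equivalent to a basic case of monotone $(\min,+)$-convolution. We also prove that exact optimization is NP-hard with two groups, and we extend the algorithms to Equalized Odds.

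## 1 Introduction

Suppose a firm filters its applicants with a sequence of cheap tests and interviews those who remain. It wants most interviews to be with qualified people (high precision), and it wants to lose few qualified people along the way (high recall). A regulator requires Equal Opportunity: a qualified applicant's chance of being interviewed must not depend on their group. The firm cannot change the tests. It controls only the probabilities with which applicants advance.

Blum, Stangl and Vakilian [BSV22] introduced this problem. They found a closed-form policy that maximizes precision. They also showed that the problem is harder once recall matters: the fair policies form a non-convex set, and the best use of one test depends on the others. Their approximation scheme for this case has running time of degree five in the number of tests and degree four in the inverse accuracy. We ask how much of this cost is necessary.

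### 1.1 Our Results

Our main result (Theorem 3.4 and Corollary 3.5) lowers both degrees to one. For long pipelines, a second algorithm (Theorem 4.3) makes the dependence on the number of tests additive.

| Algorithm | Running time | Approximates |
|---|---|---|
| [BSV22, Theorem 4.10] | $O(mk^5\epsilon^{-4}\log^4\frac1\epsilon)$ | one linear objective |
| Theorem 3.4 (deterministic) | $O(mk\epsilon^{-1}\log^2\frac1\epsilon\log\frac k\epsilon)$ | the whole frontier |
| Theorem 4.3 (randomized) | $\tilde O(m(k+\epsilon^{-3/2}))$ | the whole frontier |

In the table, the frontier covers all recalls of at least $\epsilon$, which suffices for every linear objective. The overall base rate is treated as a constant, as it is in the analysis of [BSV22]. Our theorems state the dependence on it.

The main idea is that a weak test can be used partially at almost no loss. If we process the tests from weakest to strongest, the earlier tests can therefore absorb the rounding error of the current one. The error charged to a test becomes proportional to how much that test filters, so the total error does not grow with $k$.

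We then consider the limits of these results.

- A frontier can require $\Omega(1/\epsilon)$ points, and a policy has $2mk$ entries. So for frontiers, none of the three exponents in the product $mk/\epsilon$ can be lowered.
- For $k=\Theta(1/\epsilon)$, the exponent $3/2$ can be lowered if and only if it can be lowered for $(\min,+)$-convolution of sequences with increments in $\{0,1\}$ (Theorems 4.3 and 5.2).
- Exactly maximizing the average of precision and recall is NP-hard with two groups (Theorem 5.3).

### 1.2 Related Work

Equal Opportunity and Equalized Odds are due to Hardt, Price and Srebro [HPS16]. Other models of fair screening appear in [CLM20, OTG23]. The closest work is [BSV22], and we know of no later improvement to its FPTAS. We use its model and its theorem on maximizing precision. The fact that only one test per group needs to be used partially is also from that paper (Lemma 4.5 there). Our frontiers are approximate Pareto sets in the sense of Papadimitriou and Yannakakis [PY00].

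After taking logarithms, each group gives a nonlinear knapsack problem. For 0-1 knapsack with $n$ items, Chan [Cha18] gave an $\tilde O(n^{3/2}/\epsilon)$-time scheme. Chen, Lian, Mao and Zhang [CLMZ26] recently reduced weak approximation of 0-1 knapsack to monotone convolution with no loss in the exponent, and Theorem 4.3 has the same form as their bound. Their theorem concerns indivisible items and one capacity. Our items have nonlinear costs, and we need all capacities, because the groups must agree on a recall that is not known in advance. Our proof uses the smoothness of the costs, where theirs uses additive combinatorics.

We borrow several tools. Comparing a knapsack function with its fractional relaxation is classical, and is central to [BC23]. Fast convolution with a concave function is studied in [GSM22]. Section 4 uses Bringmann's two-level color coding [Bri17], grouping by size and efficiency as in [CLMZ25], and rounding to monotone convolution as in [BC22, GKST26]. The last of these papers proves an equivalence for approximate Pareto sums that is analogous to ours.

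### 1.3 Roadmap

Section 2 gives the model and reduces it to one allocation problem per group. Sections 3 and 4 present the two algorithms. Section 5 states the hardness results, whose proofs are in Appendix A. Section 6 treats Equalized Odds.

## 2 Preliminaries

### 2.1 Definitions

There are $m$ disjoint groups. Let $q_X$ and $u_X$ be the fractions of the population that are qualified and unqualified members of group $X$, and let $q=\sum_Xq_X>0$.

**Definition 2.1 (Tests and Policies).** A member of $X$ passes test $i\in[k]$ with probability $\tau^i_{X1}$ if qualified and $\tau^i_{X0}$ otherwise, where $\tau^i_{X1}>\tau^i_{X0}\ge0$. A *policy* promotes this person with probability $\pi^i_{X1}$ after a pass and $\pi^i_{X0}$ after a failure. Qualified and unqualified members thus survive stage $i$ with probabilities
$$M^i_X=\tau^i_{X1}\pi^i_{X1}+(1-\tau^i_{X1})\pi^i_{X0},\qquad N^i_X=\tau^i_{X0}\pi^i_{X1}+(1-\tau^i_{X0})\pi^i_{X0}.$$
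The true and false positive rates of $X$ are $t_X=\prod_iM^i_X$ and $\phi_X=\prod_iN^i_X$.

**Definition 2.2 (Fairness and Efficiency).** A policy satisfies *Equal Opportunity* if all $t_X$ equal a common value $t>0$, its *recall*. Its *precision* $p$ is given by
$$\frac1p=1+\frac{\sum_Xu_X\phi_X}{qt}.\tag{1}$$
It satisfies *Equalized Odds* if the $\phi_X$ are also all equal.

### 2.2 Formal Problem Statement

The objectives in [BSV22] are to maximize $f_\alpha=(1-\alpha)t+\alpha p$ and to minimize $g_\alpha=(1-\alpha)/t+\alpha/p$, where $\alpha\in[0,1]$. We solve a more general problem.

**Definition 2.3 (Frontier).** Let $0<\epsilon\le1/2$ and $0<r\le1$. An *$(\epsilon,r)$-frontier* is a list of pairs $(t,p)$ with two properties.

1. For each pair, some Equal Opportunity policy has recall $t$ and precision at least $p$.
2. For every Equal Opportunity policy with recall $t^*\ge r$ and precision $p^*$, some pair has $t\ge(1-\epsilon)t^*$ and $p\ge(1-\epsilon)p^*$.

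We may assume that $1/\epsilon$ is an integer. Throughout,
$$\eta=\epsilon/4,\qquad L=\lceil\ln(1/(\eta qr))\rceil\ge3.$$
Running times count operations on real numbers, including $\exp$, $\ln$ and rounding, at unit cost. The notation $\tilde O$ hides factors polynomial in $L$ and $\log(mk)$. We write $x^+=\max\{x,0\}$.

### 2.3 Tests as Items with Concave Costs

Fix a group and write $a_i=\tau^i_{X1}$, $b_i=\tau^i_{X0}$ and $\theta_i=(1-a_i)/(1-b_i)\in[0,1)$. Test $i$ becomes an *item* with *length* and *cost function*
$$v_i=\min\{L,\ln(1/b_i)\},\qquad c_i(z)=-\ln(1-\theta_i+\theta_ie^{-z})\quad(0\le z\le v_i),$$
where $\ln(1/0)=\infty$. Its *slope* is $\lambda_i=c_i(v_i)/v_i$. We add an item $0$, which stands for rejecting applicants at random. It has infinite length, cost $c_0(z)=z$ and slope $\lambda_0=1$.

An *allocation* puts an amount $z_i\in[0,v_i]$ in each item. Its *size* is $\sum z_i$ and its *cost* is $\sum c_i(z_i)$. Let $C(y)$ be the least cost of an allocation of size $y$.

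**Lemma 2.1.** *An allocation of size $y$ and cost $x$ yields a policy for the group with true positive rate $e^{-x}$ and false positive rate $e^{-y}$. Conversely, for $y\in[0,L]$, any policy with false positive rate at most $e^{-y}$ has true positive rate at most $e^{-C(y)}$.*

*Proof.* Set $\pi^i_1=1$ and $\pi^i_0=(e^{-z_i}-b_i)/(1-b_i)$. Then $N^i=e^{-z_i}$ and $M^i=e^{-c_i(z_i)}$. Finally, multiply both first-stage probabilities by $e^{-z_0}$.

For the converse, every stage of every policy satisfies
$$1-M^i\ge\theta_i(1-N^i),\qquad b_iM^i\le a_iN^i.\tag{2}$$
The first inequality follows by comparing the coefficients of $1-\pi^i_1$ and $1-\pi^i_0$, and the second by comparing those of $\pi^i_1$ and $\pi^i_0$.

Choose $y_i\ge0$ with $\sum y_i=y$ and $N^i\le e^{-y_i}$. If $y_i\le v_i$, the first inequality gives $M^i\le e^{-c_i(y_i)}$. Otherwise $v_i<L$, so $b_i=e^{-v_i}$ and $a_i=e^{-c_i(v_i)}$. The second inequality then gives $M^i\le e^{-c_i(v_i)-(y_i-v_i)}$. Put $\min\{y_i,v_i\}$ in item $i$ and all the excess in item $0$. This allocation has size $y$ and cost at most $-\ln\prod_iM^i$. ∎

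**An illustrative example.** The test $(a,b)=(1/2,1/4)$ has length $\ln4$ and slope $1/2$. Filling half of it gives false positive rate $1/2$ and true positive rate $2/3$. A linear cost would have given $1/\sqrt2$, so partial use is somewhat wasteful.

This waste is small for short items. Differentiating gives
$$0\le c_i'\le1,\qquad c_i''=-c_i'(1-c_i')\in[-\tfrac14,0].\tag{3}$$
Since $\lambda_i$ is the average of $c_i'$ over $[0,v_i]$, it follows that
$$|c_i'(z)-\lambda_i|\le v_i/8\qquad(i\ge1).\tag{4}$$
By (3), $C$ is nondecreasing and $1$-Lipschitz. Also, the cost is concave, so it is minimized at a vertex of the polytope of allocations of size $y$. Hence *some optimal allocation has at most one item that is neither empty nor full*. This holds for any subset of the items as well.

### 2.4 Enforcing Equal Opportunity

**Definition 2.4 (Table).** A *table* for a group assigns to each $y\in\eta\mathbb Z\cap[0,L]$ a value $D(y)\le C(y)+\eta$. It comes with a procedure that, given $y$, returns an allocation of size $y$ and cost at most $D(y)$. Because of item $0$, we may assume $D(y)\le y$.

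**Lemma 2.2.** *Given a table for every group, we can compute an $(\epsilon,r)$-frontier in time $O(mL/\epsilon)$. The policy for any one pair takes one call to each table's procedure and $O(mk)$ further time.*

*Proof.* For each $x\in\eta\mathbb Z\cap[0,L]$, let $y_X(x)$ be the largest grid point $y$ with $D_X(y)\le x$. Bucketing and prefix maxima give all these values in the stated time. Take the corresponding allocation and add to item $0$ until its cost is exactly $x$. By Lemma 2.1, every group now has true positive rate exactly $t=e^{-x}$ and false positive rate at most $e^{-y_X(x)}$. We list $(t,p)$, where $p$ is obtained by substituting these bounds into (1).

Now consider an Equal Opportunity policy with recall $t^*=e^{-x^*}\ge r$, precision $p^*$ and false positive rates $\phi_X$. Round $\min\{L,\ln(1/\phi_X)\}$ down to a grid point $\bar y_X$. Lemma 2.1 gives $D_X(\bar y_X)\le x^*+\eta$. Round $x^*+\eta$ up to a grid point $x\le x^*+2\eta\le L$. Then $t\ge e^{-2\eta}t^*$, and
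$$e^{-y_X(x)}\le e^{-\bar y_X}\le e^\eta\phi_X+e^{-L}.$$
Since $e^{-L}\le\eta qr$ and $\sum_Xu_X\le1$,
$$\frac1p\le1+e^{3\eta}\frac{\sum_Xu_X\phi_X}{qt^*}+e^{2\eta}\eta\le e^{3\eta}\Big(\frac1{p^*}+\eta\Big)\le\frac{e^{4\eta}}{p^*}.\tag{5}$$
Finally, $e^{-4\eta}\ge1-\epsilon$. ∎

It remains to compute a table for a single group.

## 3 An FPTAS with Linear Dependence on $k$ and $1/\epsilon$

**High-level description.** We use a dynamic program (DP) whose state is the size of the allocation, on a grid of step $h$. Ordinary rounding loses about $h$ per item, which forces $h\approx\epsilon/k$. We instead process the items from shortest to longest, and return to the grid by adjusting the items already processed. This loses only $O(hv_i)$ on a full item and nothing on an empty one. The full items have total length at most $L$, so $h\approx\epsilon/L$ suffices.

### 3.1 Resizing an Allocation

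Relabel the items so that $v_1\le\dots\le v_k$. This does not reorder the pipeline itself. Let $G_i(y)$ be the price of filling items $0,\dots,i$ to total size $y$ in order of increasing slope, when item $j$ is priced at $\lambda_j$ per unit. The function $G_i$ is convex and piecewise linear on $[0,\infty)$, with slopes in $[0,1]$.

We obtain $G_i$ from $G_{i-1}$ by inserting one piece of length $v_i$ into the sorted sequence of pieces. Hence the right derivatives satisfy
$$G_i'(s)\le G_{i-1}'(s)\le G_i'(s+v_i)\qquad(s\ge0).\tag{6}$$

**Lemma 3.1 (Resizing).** *Suppose $v_1,\dots,v_i\le\delta$. Any allocation of size $x$ on items $0,\dots,i$ can be changed into one of any size $y\ge0$ on the same items, with a cost increase of at most*
$$G_i(y)-G_i(x)+\delta|y-x|/8.$$

*Proof.* Order the items by slope. To grow the allocation, always add to the first item $j$ that is not full. At current size $s$, the items before $j$ are full, so their total length is at most $s$. Thus $\lambda_j\le G_i'(s)$, and by (4) the cost grows at rate at most $G_i'(s)+\delta/8$.

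To shrink the allocation, always remove from the last item $j$ that is not empty. The items up to and including $j$ have total length at least $s$. Thus $\lambda_j\ge G_i'(s)$ except at breakpoints, and the cost falls at rate at least $G_i'(s)-\delta/8$. In both cases, integrating over $s$ proves the claim. ∎

### 3.2 The Dynamic Program

Let $h=\eta/(2L)$ and $\Gamma=h\mathbb Z\cap[0,L]$. This grid contains the grid of Definition 2.4, and $|\Gamma|=O(L^2/\epsilon)$. Form a layered graph with nodes $(i,y)$ for $0\le i\le k$ and $y\in\Gamma$. There are two kinds of edges from $(i-1,x)$ to $(i,y)$.

- If $0\le y-x\le v_i$, there is a *direct edge* of weight $c_i(y-x)$.
- If $|y-x-v_i|\le h$, there is a *repair edge* of weight
$$\big[G_{i-1}(x+h)-G_{i-1}(x)\big]+c_i(v_i)-\big[G_i(x+h+v_i)-G_i(y)\big]+\tfrac38hv_i.\tag{7}$$

Set $D_0(y)=y$. For $i\ge1$, let $D_i(y)$ be the minimum, over the edges from any $(i-1,x)$ into $(i,y)$, of $D_{i-1}(x)$ plus the weight of the edge.

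**Lemma 3.2.** *For each node $(i,y)$, some allocation on items $0,\dots,i$ has size $y$ and cost at most $D_i(y)$.*

*Proof.* We use induction on $i$; the case $i=0$ is immediate. For a direct edge, put $y-x$ in item $i$. For a repair edge, first resize the allocation on items $0,\dots,i-1$ from $x$ to $x+h$. Then fill item $i$, and resize from $x+h+v_i$ down to $y$. The two resizings change the size by $h$ and by at most $2h$. Lemma 3.1 with $\delta=v_i$ bounds the total increase in cost by (7). ∎

**Lemma 3.3 (DP Accuracy).** *For every $y\in\Gamma$, we have $D_k(y)\le C(y)+\eta$.*

*Proof.* Take an optimal allocation $z$ of size $y$ with at most one partly filled item. Let $y_i=z_0+\dots+z_i$, and let $\bar y_i$ be $y_i$ rounded down to $\Gamma$. Then $\bar y_i\ge\bar y_{i-1}$ and $|\bar y_i-\bar y_{i-1}-z_i|<h$. Define the potential
$$s_i=G_i(y_i)-G_i(\bar y_i)\in[0,h].$$
We claim that some edge from $(i-1,\bar y_{i-1})$ to $(i,\bar y_i)$ has weight at most
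$$c_i(z_i)+s_{i-1}-s_i+\tfrac38hz_i,\tag{8}$$
plus an extra $4h$ if item $i$ is partly filled.

**Case 1: $z_i=0$.** Here $y_i=y_{i-1}$, and the direct edge has weight $0$. The first inequality in (6) gives $s_i\le s_{i-1}$.

**Case 2: $z_i=v_i$.** The repair edge exists. With $d=\bar y_{i-1}+h-y_{i-1}>0$, the two brackets in (7) equal
$$s_{i-1}+\int_0^dG_{i-1}'(y_{i-1}+w)\,dw\qquad\text{and}\qquad s_i+\int_0^dG_i'(y_{i-1}+v_i+w)\,dw.$$
By (6), the first integral is at most the second. This gives (8).

**Case 3: $0<z_i<v_i$.** If $\bar y_i-\bar y_{i-1}\le v_i$, the direct edge has weight at most $c_i(z_i)+h$. Otherwise $v_i<\bar y_i-\bar y_{i-1}<z_i+h$, so the repair edge exists. Its first bracket is at most $h$ and its second is nonnegative. Its weight is therefore at most
$$h+(c_i(z_i)+h)+\tfrac38h(z_i+h)\le c_i(z_i)+\tfrac38hz_i+3h.$$
Since $s_{i-1}-s_i\ge-h$, the claim follows.

The path starts with $D_0(\bar y_0)=c_0(z_0)-s_0$ and ends at $\bar y_k=y$. When we sum (8), the potentials telescope, and
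$$D_k(y)\le C(y)+\tfrac38hL+4h\le C(y)+2hL=C(y)+\eta.\qquad∎$$

**Theorem 3.4 (Deterministic Frontier Algorithm).** *An $(\epsilon,r)$-frontier can be computed deterministically in time*
$$O\Big(\frac{mkL^2}{\epsilon}\log\frac{kL}{\epsilon}\Big),\qquad\text{where }L=O\Big(\log\frac1{\epsilon qr}\Big).$$
*The policy for any listed pair can then be produced in time $O(mk\log(2k))$.*

*Proof.* By Lemmas 3.2 and 3.3, $D_k$ gives a table. By Lemma 2.2, it suffices to compute each layer in time $O(|\Gamma|\log(k|\Gamma|))$ and to recover an allocation in time $O(k\log(2k))$.

A layer has $O(|\Gamma|)$ repair edges. Keep the processed items in a balanced search tree ordered by slope, with subtree sums of $v_j$ and $c_j(v_j)$. Each value of $G_{i-1}$ or $G_i$ then takes $O(\log(2k))$ time.

For the direct edges, write $\phi=e^{-y}$ and observe that
$$\exp\big(-D_{i-1}(x)-c_i(y-x)\big)=e^{-D_{i-1}(x)}\big(1-\theta_i+\theta_ie^x\phi\big).$$
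For fixed $x$, this is an affine function of $\phi$ on the interval $[e^{-x-v_i},e^{-x}]$. So the best direct edge into every node can be read from the upper envelope of $|\Gamma|$ line segments. The upper envelope of $n$ segments can be computed in $O(n\log n)$ time [Her89].

To recover an allocation, follow the proof of Lemma 3.2 along a stored optimal path. Each resizing fills a prefix or empties a suffix of the slope order, and changes at most one other item. In a balanced tree with subtree sums of lengths and amounts, and lazy "full" and "empty" marks, this takes $O(\log(2k))$ time. ∎

### 3.3 Implications of the DP

We use one result of [BSV22, Theorem 3.4]. The *Opportunity Ratio* policy promotes nobody who fails a test, and thins each group at the first stage until its true positive rate is $\min_X\prod_i\tau^i_{X1}$. This policy has the highest precision of any Equal Opportunity policy.

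**Corollary 3.5 (FPTAS for Linear Combinations).** *For every $\alpha\in[0,1]$, we can find an Equal Opportunity policy whose value of $f_\alpha$ is at least $1-\epsilon$ times the optimum. The running time is that of Theorem 3.4 with $r=\epsilon$, so $L=O(\log\frac1{\epsilon q})$.*

*For $\alpha<1$, taking $r=(1-\alpha)q$ gives a $(1+2\epsilon)$-approximation for minimizing $g_\alpha$.*

*Proof.* For $f_\alpha$, return the best of three policies: the one for the best listed pair, the Opportunity Ratio policy $\pi_{\rm OR}$, and the policy $\pi_{\rm all}$ that promotes everyone. The frontier handles every competitor with recall at least $\epsilon$. A competitor with smaller recall has value at most $\epsilon f_\alpha(\pi_{\rm all})+f_\alpha(\pi_{\rm OR})$, which is at most $1+\epsilon$ times ours.

For $g_\alpha$, a policy with recall below $(1-\alpha)q$ has $g_\alpha>1/q\ge g_\alpha(\pi_{\rm all})$, so it can be ignored. The frontier approximates every other policy within a factor $1/(1-\epsilon)\le1+2\epsilon$. ∎

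For fixed $\alpha$ and $q$, the bound for $g_\alpha$ is again $\tilde O(mk/\epsilon)$. The bound in [BSV22, Theorem 4.11] is $\tilde O(mk^9/\epsilon^4)$.

## 4 A Faster FPTAS for Long Pipelines

In *step convolution*, we are given integer sequences $U_0,\dots,U_n$ and $V_0,\dots,V_n$ with increments in $\{0,1\}$. We must output $W_l=\min_{i+j=l}(U_i+V_j)$ for $0\le l\le n$.

Let $\beta\ge1$ be such that a bounded-error algorithm solves this problem in time $n^\beta\,\mathrm{polylog}(n)$. Chi, Duan, Xie and Zhang [CDXZ22, Theorem 1.2] compute the $(\min,+)$-convolution of nondecreasing length-$n$ sequences of nonnegative integers bounded by $O(n)$ in expected time $n^{3/2}\,\mathrm{polylog}(n)$. So we may take $\beta=3/2$. By repeating each call logarithmically often and taking majorities, we may assume that all calls below are correct.

**High-level description.** We sort the items into blocks whose lengths are about $\delta$ and whose slopes differ by at most $\delta$. After we subtract a linear function, all costs in a block are $O(\delta)$-Lipschitz, so a coarse grid suffices. This saving pays for the larger number of short items that an allocation can use.

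### 4.1 Merging Cost Functions

A *$\sigma$-profile* is a nondecreasing $\sigma$-Lipschitz function on $[0,\infty)$. Profiles are closed under pointwise minimum and under
$$(F_1\oplus F_2)(y)=\min_{0\le x\le y}\big(F_1(x)+F_2(y-x)\big).$$
The profile $y\mapsto\sigma y$ is neutral for $\oplus$.

**Lemma 4.1 (Merging).** *Let $F_1,F_2$ be $\sigma$-profiles, $\ell>0$ a range, and $R\ge1$ an integer. With $O(R)$ evaluations and one step convolution of length $R$, we can build a $\sigma$-profile $F\ge F_1\oplus F_2$ such that*
$$F\le F_1\oplus F_2+5\sigma\ell/R\quad\text{on }[0,\ell].$$
*Given any $y\ge0$, we can find $x\in[0,y]$ with $F_1(x)+F_2(y-x)\le F(y)$ in time $O(R)$.*

*Proof.* Let $\xi=\ell/R$, $U_j=\lceil F_1(j\xi)/(\sigma\xi)\rceil$ and $V_j=\lceil F_2(j\xi)/(\sigma\xi)\rceil$. These sequences and their convolution $W$ have increments in $\{0,1\}$. Let $F$ interpolate the values $F(j\xi)=\sigma\xi(W_j+1)$ linearly, and continue with slope $\sigma$ beyond $\ell$.

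Given $y$, let $j=\min\{R,\lfloor y/\xi\rfloor\}$. Find $i$ with $W_j=U_i+V_{j-i}$, and set $x=i\xi$. Then
$$F_1(x)+F_2(y-x)\le\sigma\xi W_j+\sigma(y-j\xi)\le F(y).$$

For the upper bound, moving an optimal split of $j\xi$ to the grid costs at most $\sigma\xi$, and the two ceilings cost at most $2\sigma\xi$. So for $y\le\ell$,
$$F(y)\le\sigma\xi(W_j+2)\le(F_1\oplus F_2)(y)+5\sigma\xi.\qquad∎$$

### 4.2 Solving One Block

A *$(\delta,j)$-block* is a nonempty set $\mathcal B$ of items with $v_i\in(\delta/2,\delta]$ and $\lambda_i\in[j\delta,(j+1)\delta)$. Let $\ell_{\mathcal B}=\min\{L,\sum_{i\in\mathcal B}v_i\}$. For $y\le\ell_{\mathcal B}$, let $C_{\mathcal B}(y)$ be the least cost of an allocation of size $y$ on $\mathcal B$ alone.

**Lemma 4.2.** *Let $0<\gamma\le\delta^2$ and let $\rho\ge1$ be an integer. In time $\mathrm{poly}(\rho,\log(kL/\gamma))\cdot\big(|\mathcal B|+(\ell_{\mathcal B}^2/\gamma)^\beta\big)$ we can build a function $F$ such that the following hold for each $y\in[0,\ell_{\mathcal B}]$.*

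1. *An allocation on $\mathcal B$ of size $y$ and cost at most $F(y)$ can be recovered within the same time.*
2. *With probability $1-O(2^{-\rho}\ell_{\mathcal B}/\delta)$, we have $F(y)\le C_{\mathcal B}(y)+\gamma$.*

*Proof.* Let $\mu=(j-\frac18)\delta$ and $\sigma=2\delta$. Define $P_i(z)=c_i(z)-\mu z$ on $[0,v_i]$, and continue it with slope $\sigma$. By (4), $P_i$ is a $\sigma$-profile. For $y\le\ell_{\mathcal B}$,
$$\Big(\bigoplus_{i\in\mathcal B}P_i\Big)(y)=C_{\mathcal B}(y)-\mu y,\tag{9}$$
because any overflow beyond an item's length can be moved into unused room at no extra cost.

For $K\subseteq\mathcal B$, let $P_K=\min_{i\in K}P_i$, with $P_\emptyset(z)=\sigma z$. Among the items with $v_i\ge z$, the minimum at $z$ is attained by the least $\theta_i$. Among the others, it is attained by the least $P_i(v_i)-\sigma v_i$. So after sorting $K$ by length, we can evaluate $P_K$ in logarithmic time.

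**The algorithm.** Let $n$ be the least power of two with $n\ge2\ell_{\mathcal B}/\delta+1$. Since $\ell_{\mathcal B}>\delta/2$, we have $n\le8\ell_{\mathcal B}/\delta$. Every merge uses
$$R=\big\lceil10n\rho\delta^2(\rho^2+\log_2n)/\gamma\big\rceil.$$

1. Assign the items independently and uniformly to $n$ buckets.
2. Run $\rho$ trials in each bucket. A trial colors the bucket's items at random with $\rho^2$ colors, and merges the profiles $P_K$ of the color classes with range $\rho\delta$. The bucket's profile is the minimum over its trials.
3. Merge the buckets along a complete binary tree, using range $s\rho\delta$ at a node with $s$ buckets below it. Let $F(y)$ be the root profile at $y$ plus $\mu y$.

There are $O(n\rho^3)$ merges. Up to the factors allowed in the statement, their total length is $n^2\delta^2/\gamma=O(\ell_{\mathcal B}^2/\gamma)$. Since $\beta\ge1$, the time bound follows. For the first property, descend through the merges using Lemma 4.1, take the minimizer at each minimum, and move the overflow as in (9). Amounts assigned to empty color classes count as overflow.

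**Accuracy.** Fix an optimal allocation of size $y$ with at most one partly filled item. It uses at most $n$ items. A given bucket receives more than $\rho$ of them with probability at most $\binom n\rho n^{-\rho}\le1/\rho!$. If it receives at most $\rho$, each trial gives them distinct colors with probability at least $1/2$. So with probability $1-O(n2^{-\rho})$, every bucket has at most $\rho$ used items and a trial that separates them.

In that event, the allocation's amount at each relevant merge lies within that merge's range. The separating trials add total error at most $n\rho^2\cdot10\rho\delta^2/R$. Each level of the tree adds at most $10n\rho\delta^2/R$. By the choice of $R$, the sum is at most $\gamma$. ∎

### 4.3 Combining the Blocks

**Theorem 4.3 (Frontier Algorithm for Long Pipelines).** *With probability at least $0.99$, an $(\epsilon,r)$-frontier and the policy for any one of its pairs can be computed in time $\tilde O(m(k+\epsilon^{-\beta}))$. In particular, time $\tilde O(m(k+\epsilon^{-3/2}))$ suffices, both here and in Corollary 3.5.*

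*Proof.* We build a table for each group, using an accuracy $\gamma$ that is fixed below. Divide the items into $J=O(\log(L/\gamma))$ *families*. One family holds the items of length at most $\sqrt\gamma$. The remaining items are partitioned into $(\delta,j)$-blocks with $\delta=2\sqrt\gamma,4\sqrt\gamma,\dots$. For each $\delta$, the blocks with even $j$ form one family and those with odd $j$ form another. Give each family its own copy of item $0$. Then $C$ is the $\oplus$ of the families' optimal cost functions.

**Short items.** Fill them in order of slope. By concavity, $c_i(z)\ge\lambda_iz$, so the linear price of this allocation is a lower bound on the optimum. Only one item is partly filled, so by (4) the true cost exceeds that price by at most $\gamma/8$.

**Other families.** By (4), marginal costs in a $(\delta,j)$-block lie in $[(j-\frac18)\delta,(j+\frac98)\delta]$. Within a family these intervals are disjoint. Hence some optimal allocation fills the blocks in order of $j$ and uses item $0$ last. Its cost is the exact cost of the full blocks, plus either one value of some $C_{\mathcal B}$ or the amount in item $0$.

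We apply Lemma 4.2 only to the blocks that start before size $L$. They satisfy $\sum\ell_{\mathcal B}\le2L$, so $\sum(\ell_{\mathcal B}^2/\gamma)^\beta\le(4L^2/\gamma)^\beta$.

**Merging the families.** For each family and each $x\in\gamma\mathbb Z\cap[0,L]$, we now have a value $E(x)$ that bounds the cost of a recoverable allocation of size $x$. Take $\rho=\Theta(\log(mL/\gamma))$. By a union bound, with the required probability all these values, in all groups, are within $\gamma$ of optimal.

The function $y\mapsto\min_x\{E(x)+(y-x)^+\}$ is a $1$-profile, and prefix and suffix minima evaluate it in constant time. On $[0,L]$ it is within $2\gamma$ of the family's optimum. An allocation meeting this bound is obtained from the one for $x$, by removing mass or by adding to item $0$.

Merge the $J$ profiles with range $L$ and $R=\lceil L/\gamma\rceil$. The total error is at most $7J\gamma$, which is at most $\eta$ for a suitable $\gamma=\Theta(\eta/\log(L/\eta))$. This gives a table in time $\tilde O(k+\epsilon^{-\beta})$, and Lemma 2.2 completes the proof. ∎

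## 5 Limits on Further Improvement

**Observation 5.1.** *For $r\le1/2$, an $(\epsilon,r)$-frontier may need $\Omega(1/\epsilon)$ pairs, even when $m=k=1$.*

*Proof.* Take $q=1/2$ and the test $(1/2,0)$. By (2) and Lemma 2.1, the best precision at recall $t\in[1/2,1]$ is $t/(3t-1)$. Its derivative is at most $-1/4$. So one listed pair covers only an $O(\epsilon)$-length interval of recalls on this curve. ∎

The next result is a converse to Theorem 4.3.

**Theorem 5.2 (Frontiers Compute Convolutions).** *Step convolution of length $n$ reduces to computing one $(\epsilon,1/4)$-frontier with $m=1$, $q=1/2$, $k=2n+2$ and $\epsilon=\Theta(1/n)$. The additional time is near-linear in $n$ and the length of the list.*

Finally, we consider a single linear objective.

**Theorem 5.3 (Hardness with Two Groups).** *Maximizing $f_{1/2}$ over Equal Opportunity policies is NP-hard, even with two groups and fixed base rates. Moreover, a $(1-\epsilon)$-approximation in time $\mathrm{poly}(k)\,\epsilon^{-c}$ would solve Subset Sum with $n$ numbers and target $T$ in time $\mathrm{poly}(n,\log T)\,T^c$.*

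Abboud et al. [ABHS22] exclude such a Subset Sum algorithm for $c<1$ under the Strong Exponential Time Hypothesis. A refutation of the weaker Exponential Time Hypothesis has since been announced [Ope26], so we claim only the reduction.

## 6 An Alternate Model: Equalized Odds

For Equalized Odds, [BSV22] gives bounds on precision and structural properties of optimal policies. Our tables also give an algorithm.

**Theorem 6.1 (Frontiers under Equalized Odds).** *The frontier guarantees of Theorems 3.4 and 4.3 also hold when Equalized Odds replaces Equal Opportunity in Definition 2.3.*

*Proof.* For each grid point $y$, let $x=\max_XD_X(y)\le y$. Each group has an allocation of size $y$ and cost at most $x$. Move its mass into item $0$, one item at a time. The cost rises continuously to $y$, so we can stop when it equals $x$. The stopping point has a closed form, because $z-c_i(z)=\ln((1-\theta_i)e^z+\theta_i)$. All groups now have rates exactly $e^{-x}$ and $e^{-y}$, and we list the resulting pair.

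Given a competitor with recall $e^{-x^*}\ge r$ and common false positive rate $\phi$, round $\min\{L,\ln(1/\phi)\}$ down to a grid point $y$. Lemma 2.1 gives $x\le x^*+\eta$, and (5) applies unchanged. ∎

## 7 Conclusions

Once tests are viewed as items with smooth concave costs, the whole fair trade-off between precision and recall can be approximated in time $\tilde O(m\cdot\min\{k/\epsilon,\ k+\epsilon^{-3/2}\})$. A firm can therefore inspect the trade-off before deciding how to weigh its two goals. For frontiers, this bound is optimal up to logarithmic factors when $m$ and $k$ are constant, and it is tied to step convolution when $k\approx1/\epsilon$. We do not know the best bound between these two regimes. Our algorithms also use group membership, so they do not address group-blind policies.

## References

- [ABHS22] A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay. SETH-based lower bounds for Subset Sum and bicriteria path. *ACM Trans. Algorithms* 18(1), 2022.
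- [BC22] K. Bringmann, A. Cassis. Faster knapsack algorithms via bounded monotone min-plus-convolution. arXiv:2205.08493.
- [BC23] K. Bringmann, A. Cassis. Faster 0-1-knapsack via near-convex min-plus-convolution. arXiv:2305.01593.
- [Bri17] K. Bringmann. A near-linear pseudopolynomial time algorithm for Subset Sum. SODA 2017.
- [BSV22] A. Blum, K. Stangl, A. Vakilian. Multi stage screening: Enforcing fairness and maximizing efficiency in a pre-existing pipeline. arXiv, March 2022.
- [CDXZ22] S. Chi, R. Duan, T. Xie, T. Zhang. Faster min-plus product for monotone instances. STOC 2022; arXiv:2204.04500.
- [Cha18] T. M. Chan. Approximation schemes for 0-1 knapsack. SOSA 2018.
- [CLM20] L. Cohen, Z. C. Lipton, Y. Mansour. Efficient candidate screening under multiple tests and implications for fairness. FORC 2020.
- [CLMZ25] L. Chen, J. Lian, Y. Mao, G. Zhang. Weakly approximating knapsack in subquadratic time. arXiv:2504.15001.
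- [CLMZ26] L. Chen, J. Lian, Y. Mao, G. Zhang. From convolution to knapsack approximation. arXiv:2611.22809.
- [GKST26] G. Gokaj, M. Künnemann, S. Storandt, C. Truschel. Approximating Pareto sum via bounded monotone min-plus convolution. arXiv:2603.25449.
- [GSM22] D. V. Gribanov, I. A. Shumilov, D. S. Malyshev. Structured (min,+)-convolution and its applications for the shortest vector, closest vector, and separable nonlinear knapsack problems. arXiv:2209.04812.
- [Her89] J. Hershberger. Finding the upper envelope of $n$ line segments in $O(n\log n)$ time. *Inform. Process. Lett.* 33(4), 1989.
- [HPS16] M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NeurIPS 2016.
- [Ope26] OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026.
- [OTG23] N. Okati, S. Tsirtsis, M. Gomez Rodriguez. On the within-group fairness of screening classifiers. ICML 2023.
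- [PY00] C. H. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. FOCS 2000.

## A Proofs from Section 5

Both reductions use the fact that a cheap allocation must be nearly integral.

**Lemma A.1.** *Suppose $\nu\le v_i\le1.4$ and $|\lambda_i-\frac12|\le\frac1{20}$ for all $i\ge1$. Given an allocation of size $y$ and cost $x$, let*
$$S=\{i\ge1:z_i\ge v_i/2\},\qquad d=z_0+\sum_{i\ge1}\min\{z_i,v_i-z_i\}.$$
*Then $|y-\sum_{i\in S}v_i|\le d$, and*
$$x-\frac y2\ge\sum_{i\ge1}\Big(\lambda_i-\frac12\Big)z_i+\frac{\nu d}{22}.$$

*Proof.* The first claim is the triangle inequality. By (4), $c_i'\in[\frac14,\frac34]$, so (3) gives $c_i''\le-\frac3{16}$. The function $c_i(z)-\lambda_iz$ vanishes at $0$ and at $v_i$. Therefore
$$c_i(z)-\lambda_iz\ge\tfrac3{32}z(v_i-z)\ge\tfrac\nu{22}\min\{z,v_i-z\}.$$
Sum over $i\ge1$, and add the contribution $z_0/2$ of item $0$. ∎

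**Proof of Theorem 5.2.** Shift the sequences so that $U_0=V_0=0$, and let $\kappa=1/100$. The test $(e^{-w},e^{-v})$ gives an item of length $v$ and full cost $w$. For each $0\le i\le n$, create two items:

- one with $v=1+\kappa i/n$ and $w=v/2+\kappa^2U_i/n$;
- one with $v=1.3+\kappa i/n$ and $w=v/2+\kappa^2V_i/n$.

All slopes lie in $[\frac12,\frac12+\kappa^2]$. For $0\le l\le n$, let $y_l=2.3+\kappa l/n$. We claim that
$$C(y_l)=y_l/2+\kappa^2W_l/n.\tag{10}$$

Filling the two items that attain $W_l$ proves the upper bound. For the lower bound, apply Lemma A.1 with $\nu=1$ to an optimal allocation. Since $W_l\le n$, we get $d\le22\kappa^2$. So $S$ has total length in $[2.29,2.32]$, and it must consist of one item of each kind, with indices $i$ and $j$. Moreover, $|i+j-l|\le dn/\kappa$, so $U_i+V_j\ge W_l-dn/\kappa$. Lemma A.1 now gives
$$C(y_l)-\frac{y_l}2\ge\frac{\kappa^2(U_i+V_j)}n-\kappa^2d+\frac d{22}\ge\frac{\kappa^2W_l}n+\Big(\frac1{22}-\kappa-\kappa^2\Big)d.$$
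This proves (10).

It remains to read $C(y_l)$ from a frontier. By (1), a listed pair $(t,p)$ has a policy with false positive rate at most $t(1/p-1)$. Lemma 2.1 and the Lipschitz property of $C$ then give
$$C(y_l)\le\max\{\ln(1/t),\ y_l+\ln(1/p-1)\}.\tag{11}$$
The policy of an optimal allocation of size $y_l$ has recall $t^*=e^{-C(y_l)}\ge1/4$, and its precision satisfies $1/p^*-1=e^{C(y_l)-y_l}\ge e^{-3}$. For the pair that covers this policy, the right side of (11) is $C(y_l)+O(\epsilon)$.

So minimizing (11) over the list determines $C(y_l)$ to within $O(\epsilon)$. Sorting the list by $t(1/p-1)$ and taking prefix and suffix minima does this for all $l$. When $\epsilon$ is a small enough multiple of $1/n$, (10) determines the integer $W_l$. ∎

**Proof of Theorem 5.3.** Take a Subset Sum instance with $n$ numbers in $\{1,\dots,T\}$ and target $T$. Let $K=(n+1)T$. Add $K$ to each number and append $n$ copies of $K$, obtaining $s_1,\dots,s_k$ with $k=2n$. Some subset of these sums to $T'=nK+T$ if and only if the original instance is solvable. Let $\Delta=\zeta/(kT')$, where $\zeta>0$ is a small constant.

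**The pipeline.** Set $q_A=q_B=u_B=1/11$ and $u_A=8/11$. Every test has statistics $(1/2,0)$ for group $A$. For group $B$, test $i$ has statistics $(a_i,a_i^2)$. Here $a_i$ is a rational with $O(\log(nT))$ bits, chosen so that $v_i=2\ln(1/a_i)$ is within $\Delta/(100k)$ of $(s_i/T')\ln4$. For group $B$, we then have $\lambda_i=1/2$ and $1/k\le v_i\le1.4$.

**An upper bound.** Consider an Equal Opportunity policy with recall $t$. In group $A$, (2) gives $N^i\ge2M^i-1$. Also, $(2M-1)(2M'-1)\ge2MM'-1$ for $M,M'\in[\frac12,1]$. Hence $\phi_A\ge(2t-1)^+$, and using a single test attains equality.

In group $B$, concavity gives $C_B(y)\ge y/2$. Lemma 2.1 holds for arbitrarily large $L$, so $\phi_B\ge t^2$. Therefore
$$2f_{1/2}\le\Psi(t):=t+\frac1{1+4(2-1/t)^++t/2}.$$
We have $\Psi(\frac12)=1.3$, and $\Psi'\ge\frac12$ on $(0,\frac12)$. For $t=\frac12+w$ with $0\le w\le\frac12$, the fraction is at most $1/(1.25+8w)\le0.8-1.2w$. Thus
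$$\Psi(t)\le1.3-\tfrac15\big|t-\tfrac12\big|.\tag{12}$$

**Solvable instances.** Let group $B$ fully use the tests in a solution and bypass the others. Then $|t-\frac12|\le\Delta/200$ and $\phi_B=t^2$. Let group $A$ match this recall with $\phi_A=(2t-1)^+$. Since $\Psi$ is $18$-Lipschitz, $2f_{1/2}=\Psi(t)\ge1.3-\Delta/2$.

**The converse.** Suppose some Equal Opportunity policy has $2f_{1/2}\ge1.3-\Delta$. By (12), $|t-\frac12|\le5\Delta$, so $p\ge0.8-6\Delta$. By (1),
$$t^2\le\phi_B\le2t(1/p-1)\le\tfrac14+O(\Delta).$$
So $y=\ln(1/\phi_B)$ is within $O(\Delta)$ of $\ln4$, and Lemma 2.1 gives
$$C_B(y)\le\ln(1/t)\le y/2+O(\Delta).$$
Lemma A.1 with $\nu=1/k$ yields a set $S$ with $|\sum_{i\in S}v_i-\ln4|=O(k\Delta)$. Hence $|\sum_{i\in S}s_i-T'|=O(\zeta)$. For small enough $\zeta$, this integer is zero, so the instance is solvable.

A $(1-\Delta/3)$-approximation therefore decides the instance, and $1/\Delta=O(n^3T)$. The construction takes time polynomial in $n$ and $\log T$, which proves both claims. ∎
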